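\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}

\title{Wireless Network Scheduling with Freely Chosen Propagation Delays:
Undecidability and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a wireless network with a given collision hypergraph and given integer
propagation delays, the scheduling rate region is a polytope that can be
computed from a scheduling graph. This paper asks which rates are achievable
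when the hypergraph is fixed and the delays may be chosen freely. For binary
collisions the answer is an explicit polytope. We show that a single receiver
whose collisions are caused by pairs of links makes it undecidable whether a
given rational rate vector is achievable for some choice of delays. The
closure of the set of these rate vectors can be approximated to any accuracy,
but its exact shape is as general as this fact permits: as the hypergraph
varies, its rational affine sections are precisely the bounded sets cut out by
a computable sequence of rational half-spaces. The main tool is a
synchronization property, proved with power spectra, that forces separately
delayed one-bit signals to behave as if they had a common delay. The
undecidability persists for planar networks with path loss, link-dependent
SINR thresholds and delays rounded to whole timeslots, where the only quantity
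to be chosen is the timeslot length.
\end{abstract}

\section{Introduction}

Propagation delays can enlarge the scheduling rate region of a wireless
network, because signals that overlap at one receiver need not overlap at
another. Some delays help more than others, and a designer can change them by
moving the nodes or by changing the timeslot length. It is therefore natural
to fix the collision relations and a target rate for each link, and to ask
whether \emph{some} choice of delays achieves the target. We study this
question in the hypergraph model of Yang, Ma and Liu~\cite{YML}.

\subsection{Background and Related Results}

In~\cite{YML}, a network consists of a directed hypergraph of collisions and
an integer delay matrix. Its rate region is shown to be a polytope, generated
by the cycles of a finite scheduling graph. Binary collisions, which are caused
by single links, and general collisions differ in that theory only in the
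blocklength required. Related works treat real delays~\cite{Fan} and
optimization jointly with network flows~\cite{LYL}. In these problems the
delays are part of the input.

Favorable delays have been studied for binary collisions. With direct and
cross delays of opposite parity, each of many mutually interfering links can be
active half of the time~\cite{CJ}. Chitre, Motani and
Shahabudeen~\cite{Chitre} found node placements of the largest possible
throughput. Grokop, Tse and Yates~\cite{GTY} used generalized arithmetic
progressions to obtain large gains from random delays when timeslots are short.
To our knowledge, the choice of delays for a general collision hypergraph has
not been studied.

Graph covers suggest that the answer should be simple. Form the factor graph
with a variable for each link and a factor for each receiver. A collision-free
periodic schedule is a valid configuration on a cyclic cover of this graph, and
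the delays specify the cover. If all finite covers are allowed, the closure of
the resulting set of rate vectors is an explicit polytope, by the work of
Vontobel and Koetter~\cite{VK,Von}. Our results show that no such description
exists for cyclic covers.

Our source of undecidability is the tiling problem~\cite{Berger,GK}, which
Li~\cite{Li} has applied to network coding. The closest results on convex sets
concern translation-invariant distributions on $\Z^2$. Chazottes, Gambaudo,
Hochman and Ugalde~\cite{CGHU} realized effective convex sets by marginals of
such distributions, and Wang and Navascu\'es~\cite{WN} proved undecidability
and non-semialgebraicity for nearest-neighbor marginals. Greenfeld and
Tao~\cite{GT} encoded tilings by constraints on translates of Boolean
functions. In these constructions on $\Z^2$ the offsets in each constraint are
prescribed. In our problem no offset can be prescribed, since each interfering
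signal carries one bit per timeslot and has its own free delay. The grid must
be forced by the rates alone.

\subsection{Main Contributions}

Fix a collision hypergraph. Let $\cR^D$ be its rate region for the delay matrix
$D$, let $\cR^\cup$ be the union of these regions, and let $\cR^*$ be the
closure of $\cR^\cup$. We first show that any delays without small integer
relations achieve nearly all of $\cR^*$ (Theorem~\ref{thm:generic}). Thus
$\cR^*$ is also the limiting region for large random delays, and it can be
computed to any accuracy. It is an explicit polytope if the sets that cause
collisions at each receiver are pairwise disjoint, as they are in the binary
model (Proposition~\ref{prop:disjoint}).

Our main results concern \emph{hub networks}. In these networks every link but
one has at most one interferer. Collisions at the remaining link are caused by
pairs of links or, in a second version, by total interference above a
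threshold. For both versions we prove the following.
\begin{enumerate}
\item Given a hub network and a rational vector $R$, it is undecidable whether
$R\in\cR^\cup$, and also whether $R\in\cR^*$ (Theorem~\ref{thm:undec}). The
delays needed to achieve $R$ have no computable bound.
\item The rational affine sections of the regions $\cR^*$ are exactly the
bounded sets cut out by a computable sequence of rational half-spaces
(Theorem~\ref{thm:univ}). For one fixed hub network, $\cR^*$ is not
semialgebraic and has an undecidable set of rational points.
\end{enumerate}
We also show that, when collisions are caused by at most two links, there may
be no delay matrix that maximizes the sum rate. Finally, we transfer the
undecidability to a planar SINR model with link-dependent thresholds and
rounded delays (Theorem~\ref{thm:phy}). These results concern exact
achievability, and the networks constructed are very large.

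The key step is Lemma~\ref{lem:sync}. Copying a signal with an unknown delay
preserves its power spectrum. Enough such identities determine a family of
signals, at each frequency, up to a rotation or a reflection. We arrange for
the same map to be applied twice, which removes the reflection and leaves a
common time shift.

\subsection{Paper Organization}

Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:region} derives the
basic properties of $\cR^*$. In Sec.~\ref{sec:hub}, we prove the
synchronization property and use it to simulate tilings. The main results
follow in Sec.~\ref{sec:main}, and Sec.~\ref{sec:con} lists open problems. The
physical model is treated in the Appendix. Table~\ref{tab:notation} collects
the recurring notation.

\begin{table}
\centering
\caption{Recurring notation.}\label{tab:notation}
\begin{tabular}{lll}
\toprule
Notation & Explanation & Section\\
\midrule
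$D$, $D^*$ & a delay matrix and its character & \ref{sec:dnm}\\
$\Delta$ & the largest number of interferers of a link & \ref{sec:dnm}\\
$E$ & the set of relevant pairs of links & \ref{sec:dnm}\\
$\mc F(\mc T)$ & the label frequencies of a tile system $\mc T$ & \ref{sec:tile}\\
$\mc H=(\mc L,\mc I)$ & the collision hypergraph & \ref{sec:dnm}\\
$\cR^D$, $\cR^\cup$, $\cR^*$ & the rate region, its union over $D$, and the
closure of the union & \ref{sec:dnm}\\
$R_\xi$ & the target rate vector for the label frequencies $\xi$ & \ref{sec:tile}\\
\bottomrule
\end{tabular}
\end{table}

\section{Hypergraph Network Model and Stationary Schedules}
\label{sec:model}

\subsection{Discrete Network Model}
\label{sec:dnm}

We use the link-wise model of~\cite{YML}. A \emph{collision hypergraph}
$\mc H=(\mc L,\mc I)$ has a finite set $\mc L$ of links. Each link $l$ has a
\emph{collision set} $\mc I(l)$, whose members are nonempty subsets of
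$\mc L\setminus\{l\}$. The hypergraph is \emph{binary} if all these members are
singletons. If $l'\in\theta\in\mc I(l)$, we call $l'$ an \emph{interferer} of
$l$ and $(l,l')$ a \emph{relevant} pair. Let $E$ be the set of relevant pairs,
assumed nonempty, and let $\Delta$ be the largest number of interferers of a
link.

A \emph{delay matrix} is an element $D\in\Z^E$, and its \emph{character} $D^*$
is the largest absolute value of its entries. A \emph{schedule} is a map
$S:\mc L\times\Z\to\{0,1\}$. It is \emph{collision-free} if
\begin{equation}\label{eq:cf}
S(l,t)\prod_{l'\in\theta}S\bigl(l',t+D(l,l')\bigr)=0
\quad\text{for all } l,\ t \text{ and } \theta\in\mc I(l).
\end{equation}
The \emph{rate vector} of a collision-free schedule has the entries
$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}S(l,t)$, when these limits exist. The
\emph{rate region} $\cR^D$ is the closure of the set of nonnegative vectors
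dominated by such rate vectors. We use the following result.

\begin{theorem}[{\cite[Sec.~IV]{YML}}]\label{thm:yml}
The region $\cR^D$ is the convex hull of the rate vectors of finitely many
collision-free periodic schedules, which can be computed from $\mc H$ and $D$.
\end{theorem}

\begin{definition}[Delay-optimal rate region]
Let $\cR^\cup=\bigcup_{D\in\Z^E}\cR^D$. The closure $\cR^*$ of $\cR^\cup$ is
the \emph{delay-optimal rate region} of $\mc H$.
\end{definition}

Allowing every $D$ has a physical meaning. For generically placed nodes,
varying the timeslot length alone yields all of $\cR^\cup$
(Proposition~\ref{prop:slot}).

\subsection{Stationary Schedules}

It is convenient to allow random schedules and multidimensional time. A random
function on $\Z^m$ is \emph{stationary} if its law is invariant under
translations. Identities between random functions are understood to hold almost
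surely.

\begin{definition}[Stationary schedule]
Let $d:E\to\Z^m$. A \emph{stationary schedule for} $(\Z^m,d)$ is a random map
$S:\mc L\times\Z^m\to\{0,1\}$ that is stationary in its second argument and
satisfies \eqref{eq:cf} with $d$ in place of $D$. Its rate vector is given by
$R(l)=\E S(l,0)$.
\end{definition}

\begin{lemma}\label{lem:stat}
A vector lies in $\cR^D$ if and only if it is the rate vector of a stationary
schedule for $(\Z,D)$.
\end{lemma}
\begin{IEEEproof}
Write $R\in\cR^D$ as a convex combination as in Theorem~\ref{thm:yml}. Select
one of the periodic schedules with the corresponding probabilities, and shift
it uniformly over its period. This gives a stationary schedule of rate $R$.

Conversely, take a stationary schedule of rate $R$. Keep the timeslots
$0,\dots,T-1$, append $D^*$ silent timeslots, and repeat periodically. The
result is collision-free. Its expected rate vector $TR/(T+D^*)$ lies in the
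closed convex set $\cR^D$. Now let $T\to\infty$.
\end{IEEEproof}

\section{Delay-Optimal Rate Region}
\label{sec:region}

\subsection{Generic Delays}

Call $D$ \emph{$M$-generic} if $\langle z,D\rangle\ne0$ for every nonzero
$z\in\Z^E$ with $\|z\|_\infty\le M$. The matrix $D_M$ with the entries
$1,M+1,(M+1)^2,\dots$ is an example. If the entries of $D$ are independent and
uniform on $N$ consecutive integers, then $D$ is $M$-generic with probability
at least $1-(2M+1)^{|E|}/N$.

\begin{theorem}\label{thm:generic}
A vector lies in $\cR^*$ if and only if it is the rate vector of a stationary
schedule for some $(\Z^m,d)$. Moreover, for every integer $M\ge2\Delta$ and
every $M$-generic $D$,
\begin{equation}\label{eq:generic}
\Bigl(1-\frac{2\Delta}{M+1}\Bigr)\cR^*\subset\cR^D\subset\cR^*.
\end{equation}
\end{theorem}

\begin{remark}
The proof is in the spirit of Rokhlin's lemma. It embeds a box of $\Z^E$ in the
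time axis as a generalized arithmetic progression, as in~\cite{GTY}, and
resolves overlaps between its translates by min-wise hashing~\cite{Broder}.
\end{remark}

\begin{IEEEproof}
Let $\mathbf 1_{l,l'}$ be the unit vector of $\Z^E$ indexed by $(l,l')$. Let
$\mc Q$ be the set of rate vectors of stationary schedules on $\Z^E$ with the
delays $\mathbf 1_{l,l'}$. The laws of these schedules form a weakly compact
set, so $\mc Q$ is compact. If $S$ is a stationary schedule for any
$(\Z^m,d)$, compose it with the homomorphism $\Z^E\to\Z^m$ that sends
$\mathbf 1_{l,l'}$ to $d(l,l')$. This shows that its rate vector lies in
$\mc Q$. By Lemma~\ref{lem:stat}, $\cR^*\subset\mc Q$. It remains to prove the
first inclusion of \eqref{eq:generic} with $\mc Q$ in place of $\cR^*$, since
letting $M\to\infty$ then gives $\mc Q=\cR^*$.

Let $S$ be a schedule on $\Z^E$ with rate vector $R\in\mc Q$. Let
$(\omega_t)_{t\in\Z}$ be independent uniform variables in $[0,1]$, independent
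of $S$. Put $B=\{0,\dots,M-1\}^E$, and let $Z(t)$ be the $z\in B$ that
minimizes $\omega_{t-\langle z,D\rangle}$. Then
$Z(t+D(l,l'))-\mathbf 1_{l,l'}$ minimizes the same expression over
$B'=B-\mathbf 1_{l,l'}$. As $D$ is $M$-generic, $z\mapsto\langle z,D\rangle$ is
injective on $B\cup B'$. Hence the event
\begin{equation}\label{eq:good}
Z(t+D(l,l'))=Z(t)+\mathbf 1_{l,l'}
\end{equation}
has probability $|B\cap B'|/|B\cup B'|=1-2/(M+1)$.

Set $S'(l,t)=S(l,Z(t))$ if \eqref{eq:good} holds for all interferers $l'$ of
$l$, and $S'(l,t)=0$ otherwise. Then $S'$ is stationary. If $S'(l,t)=1$, every
interferer $l'$ satisfies
$S'(l',t+D(l,l'))\le S(l',Z(t)+\mathbf 1_{l,l'})$, so $S'$ is collision-free.
Since $S$ is stationary and independent of $Z$, the rate of $l$ in $S'$ is at
least $(1-2\Delta/(M+1))R(l)$. The claim follows from Lemma~\ref{lem:stat} and
the fact that $\cR^D$ is closed downwards.
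\end{IEEEproof}

\subsection{Collision Sets with Disjoint Members}

\begin{proposition}\label{prop:disjoint}
Suppose that for each $l$ the members of $\mc I(l)$ are pairwise disjoint. Then
\[
\cR^*=\Bigl\{R\in[0,1]^{\mc L}:\ R(l)+\sum_{l'\in\theta}R(l')\le|\theta|
\text{ for all } l \text{ and } \theta\in\mc I(l)\Bigr\},
\]
and every rational point of $\cR^*$ lies in $\cR^\cup$. If $\mc H$ is binary,
then $\cR^D=\cR^*$ for the all-one matrix $D$.
\end{proposition}
\begin{IEEEproof}
The inequalities are necessary by \eqref{eq:cf}. Let $R$ be a rational solution
with common denominator $N$, and put $g_l=N(1-R(l))$. Let $l$ be silent exactly
when $t\bmod N<g_l$. For $\theta=\{l_1,\dots,l_k\}\in\mc I(l)$, set
$D(l,l_i)=-(g_l+g_{l_1}+\dots+g_{l_{i-1}})$. This is consistent because the
members of $\mc I(l)$ are disjoint. As seen by $l$, the silent intervals of
$l,l_1,\dots,l_k$ are consecutive modulo $N$ and have total length at least
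$N$. So the schedule is collision-free. Rational points are dense in the
polytope, which gives the formula.

In the binary case, the vertices of the polytope have entries in
$\{0,\frac12,1\}$~\cite{NT}. With the all-one matrix, each vertex is achieved
by letting the links of rate $\frac12$ use the even timeslots, as
in~\cite{CJ}.
\end{IEEEproof}

In this case each receiver can be considered separately. That fails in general,
because time shifts commute.

\begin{example}[A parity obstruction]
Take seven links $c_1,c_2,l_0,\dots,l_4$. Let $\mc I(l_i)=\{\{l_0\}\}$ for
$i=1,2,3$, let $\mc I(l_0)=\mc I(l_4)=\emptyset$, and let
\[
\mc I(c_1)=\{\{l_1,l_2\},\{l_1,l_3\},\{l_2,l_3\}\},\qquad
\mc I(c_2)=\{\{l_1,l_2,l_3\},\{l_1,l_4\},\{l_2,l_4\},\{l_3,l_4\}\}.
\]
Consider $R=(1,1,\frac23,\frac13,\frac13,\frac13,\frac12)$. If only one of the
collision sets is imposed, $R$ is achievable without delays. For $\mc I(c_2)$,
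use $l_4$ half of the time and a random pair from $l_1,l_2,l_3$ otherwise.

Suppose that a stationary schedule $S$ achieves $R$ with all collision sets
imposed. The rates force each of $l_1,l_2,l_3$ to follow a translate of
$A(t)=1-S(l_0,t)$. Receiver $c_1$ hears at most one of these three links and
one on average, so it always hears exactly one. At $c_2$, the number heard,
with $l_4$ counted twice, is at most two and is two on average. So $c_2$ always
hears an even number of $l_1,l_2,l_3$. Thus there are offsets $a_i,b_j$ such
that $\sum_{i=1}^3A(t+a_i)=1$ and $\sum_{j=1}^3A(t+b_j)$ is even for all $t$.
Then $\sum_{i,j}A(a_i+b_j)$ is both equal to $3$ and even. Hence
$R\notin\cR^*$.
\end{example}

\section{Hub Networks and Tilings}
\label{sec:hub}

For random functions $F,G$ on $\Z^m$, write $F\sim G$ if there is a
deterministic $a\in\Z^m$ such that $G(t)=F(t+a)$ for all $t$.

\subsection{Hub Networks}

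\begin{definition}[Hub network]\label{def:hub}
Let $\mc L_0$ be a finite set of links, covered by subsets $G_1,\dots,G_g$ of
size at least two, called \emph{groups}. Let some ordered pairs of distinct
links of $\mc L_0$ be designated as \emph{wires}, with each link being the
first entry of at most one wire. The \emph{hub network} is the collision
hypergraph with the links $\mc L_0\cup\{c\}$, where $c$ is a new link called
the \emph{hub}. For $l\in\mc L_0$, put $\mc I(l)=\{\{l'\}\}$ if $(l,l')$ is a
wire, and $\mc I(l)=\emptyset$ if no wire starts at $l$. There are two versions
of $\mc I(c)$.
\begin{itemize}
\item \emph{Pairwise:} $\mc I(c)$ consists of all two-element subsets of the
groups.
\item \emph{Additive:} put $b=|\mc L_0|+1$, $w(l)=\sum_{j:\,l\in G_j}b^j$ and
$\Theta=\sum_{j=1}^g b^j$. Then $\mc I(c)$ consists of all
$\theta\subset\mc L_0$ with $\sum_{l\in\theta}w(l)>\Theta$.
\end{itemize}
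A vector $R$ is \emph{tight} if $R(c)=1$ and the entries of $R$ sum to $1$ on
every group and on every wire.
\end{definition}

In both versions, the hub has no collision if it hears exactly one link of each
group. Tight rates force this to happen.

\begin{lemma}\label{lem:tight}
Let $S$ be a stationary schedule of a hub network for $(\Z^m,d)$, with a tight
rate vector. For $l\in\mc L_0$, put $Y[l](t)=S(l,t+d(c,l))$. Then
$\sum_{l\in G}Y[l](t)=1$ for every group $G$ and every $t$, and
$Y[l]\sim1-Y[l']$ for every wire $(l,l')$.
\end{lemma}
\begin{IEEEproof}
For a wire, $S(l,t)+S(l',t+d(l,l'))$ is at most $1$ and has mean $1$. So it
equals $1$, which gives the second claim.

The hub is always active, and $n_j(t)=\sum_{l\in G_j}Y[l](t)$ has mean $1$. In
the pairwise version $n_j(t)\le1$, so $n_j(t)=1$. In the additive version,
$\sum_jn_j(t)b^j=\sum_lw(l)Y[l](t)$ is at most $\Theta$ and has mean $\Theta$,
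so it equals $\Theta$. Since $0\le n_j(t)<b$, comparing digits in base $b$
gives $n_j(t)=1$.
\end{IEEEproof}

\subsection{Synchronization Property}

Groups let us impose relations among the bits that the hub hears at one time.
Wires copy single bits, each with its own unknown delay. To simulate a tiling
we must copy many bits with the same delay. The next lemma does this with the
help of an intermediate copy.

\begin{lemma}[Synchronization]\label{lem:sync}
Let $V$ be a stationary $\{0,1\}$-valued function on $\Z^m$, and let $U$ be a
finite nonempty set. For $r\in\{0,1,2\}$ and $u\in U$, let
$X_{r,u}(t)=V(t+d_{r,u})$, where $d_{r,u}\in\Z^m$. Suppose that
\begin{equation}\label{eq:hyp}
\phi(X_{r,u},X_{s,v})\sim\phi(X_{r+1,u},X_{s+1,v})
\end{equation}
for all distinct $(r,u),(s,v)\in\{0,1\}\times U$ and all nonconstant
$\phi:\{0,1\}^2\to\{0,1\}$. Then there is a single $a\in\Z^m$ such that
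$X_{2,u}(t)=X_{0,u}(t+a)$ for all $u$ and $t$.
\end{lemma}
\begin{IEEEproof}
A bounded real stationary function $F$ has a spectral measure $\mu_F$. This is
the unique finite measure on the characters $\chi$ of $\Z^m$ such that
$\E[F(t)F(0)]=\int\chi(t)\,d\mu_F(\chi)$. Comparing autocorrelations gives
three facts:
\begin{enumerate}
\item If $F\sim G$, then $\mu_F=\mu_G$.
\item If $F$ and $G$ are jointly stationary, then
$\mu_{F-G}=2\mu_F+2\mu_G-\mu_{F+G}$.
\item The function $t\mapsto V(t+d)-V(t+d')$ has the spectral measure
$|\chi(d)-\chi(d')|^2\mu_V$.
\end{enumerate}
For jointly stationary binary $X,X'$, apply the second fact to $F=X(1-X')$ and
$G=(1-X)X'$. It gives
\[
\mu_{X-X'}=2\mu_{X(1-X')}+2\mu_{(1-X)X'}-\mu_{X\oplus X'}.
\]
The right side involves only Boolean functions of $(X,X')$. So, by
\eqref{eq:hyp} and the first fact, $X_{r,u}-X_{s,v}$ and
$X_{r+1,u}-X_{s+1,v}$ have the same spectral measure. Put
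$\zeta_{r,u}=\chi(d_{r,u})$. By the third fact, $\mu_V$-almost every $\chi$
satisfies
\[
|\zeta_{r,u}-\zeta_{s,v}|=|\zeta_{r+1,u}-\zeta_{s+1,v}|
\quad\text{for all } r,s\in\{0,1\} \text{ and } u,v\in U.
\]

Fix such a $\chi$ and identify $\mathbb C$ with $\mathbb R^2$. The families
$(\zeta_{r,u})$ and $(\zeta_{r+1,u})$, both indexed by $\{0,1\}\times U$,
consist of unit vectors with the same mutual distances. Hence they have the
same Gram matrix, and some orthogonal map $\rho$ of $\mathbb R^2$ sends the
first family to the second. In particular $\zeta_{2,u}=\rho^2\zeta_{0,u}$ for
all $u$. The map $\rho^2$ has determinant $1$, so it is a rotation. Therefore
$\zeta_{2,u}/\zeta_{0,u}$ does not depend on $u$.

Choose $u_0\in U$ and put $a=d_{2,u_0}-d_{0,u_0}$. We have shown that
$\chi(d_{2,u})=\chi(d_{0,u}+a)$ for every $u$ and $\mu_V$-almost every $\chi$.
The third fact now gives $\E|X_{2,u}(t)-X_{0,u}(t+a)|^2=0$.
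\end{IEEEproof}

\subsection{The Network Induced by a Tile System}
\label{sec:tile}

A \emph{tile system} $\mc T$ consists of tiles $[q]=\{1,\dots,q\}$, two
relations $\mc A_1,\mc A_2\subset[q]^2$, and a labeling $f:[q]\to\{0,1\}^n$. We
allow $n=0$, in which case $\mc T$ is \emph{unlabeled}. A map $s:\Z^m\to[q]$ is
\emph{valid with steps} $a_1,a_2\in\Z^m$ if
\[
(s(t),s(t+a_k))\in\mc A_k\quad\text{for all } t \text{ and } k=1,2.
\]
A \emph{tiling} is a valid map on $\Z^2$ whose steps are the unit vectors
$\e_1,\e_2$. Let $\mc F(\mc T)\subset[0,1]^n$ be the set of means
$\E f(s(0))$ of stationary random tilings. We call $\mc T$ \emph{helical} if it
has a valid periodic map on $\Z$, with some steps.

We use three elementary facts. First, averaging the translates of a tiling over
growing squares and taking a weak limit gives a stationary tiling. Thus
$\mc F(\mc T)\ne\emptyset$ if and only if a tiling exists. Second, a stationary
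valid map $s$ with steps $a_1,a_2$ gives the stationary tiling
$(i,j)\mapsto s(ia_1+ja_2)$, so $\E f(s(0))\in\mc F(\mc T)$. Third, if there is
a valid map on $\Z$, then $\mc T$ is helical. Indeed, some window of length
$\max(|a_1|,|a_2|)+1$ occurs twice, and the segment between the starting points
of the two occurrences can be repeated.

We now build a hub network from $\mc T$. Fix an even $p$ with $p>q$ and
$p\ge n$. There are five \emph{blocks}
$\beta\in\{0,\e_1,2\e_1,\e_2,2\e_2\}$. Block $0$ will hold a tile, blocks
$2\e_1$ and $2\e_2$ will hold its neighbors, and the other two are the
intermediate copies for Lemma~\ref{lem:sync}. A \emph{tap} is a triple
$(\beta,i,j)$, where $\beta$ is a block, $0\le i<2p$ and $j\in\{0,1,2\}$. Put
$u_0=(0,0,0)$. For $k=1,2$, let $K_k$ be the set of taps in the blocks $0$ and
$\e_k$. For $u=(\beta,i,j)\in K_k$, put $u^{(k)}=(\beta+\e_k,i,j)$. Let $K$
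consist of the $30p$ taps and $n$ further indices $1,\dots,n$, called
\emph{outputs}. Write $\kappa=|K|=30p+n$.

For $\sigma\in\{0,1\}^K$ and a block $\beta$, form the word of length $2p$
whose $i$th bit is
$\sigma(\beta,i,0)\oplus\sigma(\beta,i,1)\oplus\sigma(\beta,i,2)$. Let
$\pi_\beta(\sigma)$ be the length of the first maximal run of ones that is
preceded by a zero in this word. If there is no such run, or its length exceeds
$q$, put $\pi_\beta(\sigma)=1$. Call $\sigma$ \emph{legal} if
\[
(\pi_0(\sigma),\pi_{2\e_k}(\sigma))\in\mc A_k\ \text{ for } k=1,2,
\qquad\text{and}\qquad
(\sigma(1),\dots,\sigma(n))=f(\pi_0(\sigma)).
\]

The network $\mc H(\mc T)$ has the following links, groups and wires. We define
at the same time a target vector $R_\xi$ for $\xi\in\mathbb R^n$, with
$R_\xi(c)=1$.
\begin{enumerate}
\item \emph{Bit links.} For $u\in K$, the links $x_u^0,x_u^1$ form a group. If
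$u$ is a tap, both have target $\frac12$. If $u$ is an output, their targets
are $1-\xi_u$ and $\xi_u$. For each tap $u\ne u_0$ there is a wire
$(x_u^1,x_{u_0}^0)$.

\item \emph{Pair links.} For each ordered pair of distinct taps $u,v$ and each
nonempty proper subset $A\subset\{0,1\}^2$, there is a link $y_{u,v}^A$ with
target $|A|/4$. We omit the braces when $A$ is a singleton. The groups are
\[
\{x_u^{1-\gamma},y_{u,v}^{\gamma0},y_{u,v}^{\gamma1}\},\qquad
\{x_v^{1-\gamma},y_{u,v}^{0\gamma},y_{u,v}^{1\gamma}\},\qquad
\{y_{u,v}^A\}\cup\{y_{u,v}^{\psi}:\psi\in\bar A\},
\]
for $\gamma\in\{0,1\}$ and all $A$, where $\bar A=\{0,1\}^2\setminus A$. For
$k=1,2$, distinct $u,v\in K_k$ and all $A$, there is a wire
$(y^A_{u^{(k)},v^{(k)}},\,y^{\bar A}_{u,v})$.

\item \emph{Witness links.} For each illegal $\sigma$ and each $u\in K$, there
are links $z_{\sigma,u}$ and $z'_{\sigma,u}$ with targets $1/\kappa$ and
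$1-1/\kappa-R_\xi(x_u^{\sigma(u)})$. The groups are $\{z_{\sigma,u}:u\in K\}$
and, for each $u$, $\{z_{\sigma,u},z'_{\sigma,u},x_u^{\sigma(u)}\}$.
\end{enumerate}
No link starts two wires, so this defines a hub network in either version. The
vector $R_\xi$ is tight, and $\xi\mapsto R_\xi$ is an injective affine map with
rational coefficients. The network and the map are computable from $\mc T$. For
$n=0$ we denote the single target vector by $R_0$.

\begin{theorem}\label{thm:sim}
The following hold for both versions of $\mc H(\mc T)$.
\begin{enumerate}
\item If $R\in\cR^*$ is tight, then
$(R(x_1^1),\dots,R(x_n^1))\in\mc F(\mc T)$. If in addition $R\in\cR^\cup$, then
$\mc T$ is helical.
\item If $\xi\in\mc F(\mc T)\cap[\frac14,\frac34]^n$, then $R_\xi\in\cR^*$. If
$\mc T$ is unlabeled and helical, then $R_0\in\cR^\cup$.
\end{enumerate}
\end{theorem}

\begin{remark}
The targets must be fixed without knowing how often each tile occurs. For this
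reason each bit of a tile is split into three random shares. The taps then
become pairwise independent and uniform, whatever the tiling is.
\end{remark}

\begin{IEEEproof}[Proof of part 1]
By Theorem~\ref{thm:generic}, $R$ is the rate vector of a stationary schedule
for some $(\Z^m,d)$. If $R\in\cR^\cup$, we can take $m=1$ by
Lemma~\ref{lem:stat}. Apply Lemma~\ref{lem:tight}, and put $X_u=Y[x_u^1]$ and
$X(t)=(X_u(t))_{u\in K}$. Then $Y[x_u^0]=1-X_u$, and the wires on bit links
give $X_u\sim X_{u_0}$ for every tap $u$.

The first two kinds of groups on pair links force $Y[y_{u,v}^\psi]$ to be the
indicator of $(X_u,X_v)=\psi$. The third kind then forces $Y[y_{u,v}^A]$ to be
the indicator of $(X_u,X_v)\in A$. So the wires on pair links say that
\[
\phi(X_u,X_v)\sim\phi(X_{u^{(k)}},X_{v^{(k)}})
\]
for all distinct $u,v\in K_k$ and all nonconstant Boolean $\phi$. For each $k$,
apply Lemma~\ref{lem:sync} with $V=X_{u_0}$ to the blocks $0,\e_k,2\e_k$. We
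obtain $a_k\in\Z^m$ with $X_{(2\e_k,i,j)}(t)=X_{(0,i,j)}(t+a_k)$ for all
$i,j,t$. Hence
\begin{equation}\label{eq:shift}
\pi_{2\e_k}(X(t))=\pi_0(X(t+a_k)).
\end{equation}

Let $\sigma$ be illegal. At each time $t$, some $u\in K$ has
$Y[z_{\sigma,u}](t)=1$. Then $Y[x_u^{\sigma(u)}](t)=0$, which means that
$X_u(t)\ne\sigma(u)$. Thus $X(t)$ is always legal. By \eqref{eq:shift},
$s(t)=\pi_0(X(t))$ is a stationary valid map with steps $a_1,a_2$, and
$f(s(t))=(X_1(t),\dots,X_n(t))$. Both claims now follow from the elementary
facts above.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
We construct a stationary schedule of rate $R_\xi$ on $\Z^m$, with $m=2$ for
the first claim and $m=1$ for the second. This suffices by
Theorem~\ref{thm:generic} and Lemma~\ref{lem:stat}. Floors of vectors are taken
coordinatewise, distances are in the maximum norm, and $\e$ is the first unit
vector of $\Z^m$.

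\emph{Step 1: Separating the steps.} There is a stationary valid map $s$ with
$\E f(s(0))=\xi$ such that the five points $0,a_1/2,a_1,a_2/2,a_2$ have mutual
distances at least $2$. For $m=2$, take a stationary tiling $s_0$ with mean
label $\xi$. Put $s(t)=s_0(\lfloor(t+o_0)/4\rfloor)$ and $a_k=4\e_k$, where
$o_0$ is independent and uniform on $\{0,1,2,3\}^2$. For $m=1$, shift a valid
periodic map uniformly over its period. Add multiples of the period to the
steps so that $a_1\ge4$ and $a_2\ge2a_1+4$.

\emph{Step 2: Writing the tiles as bits.} Let $o$ be independent and uniform on
$\{0,\dots,p-1\}^m$. Put $W(t)=1$ if the first coordinate of $t+o$, reduced
modulo $p$, is less than $s(\lfloor(t+o)/p\rfloor)$, and $W(t)=0$ otherwise.
Put
\[
\tau(t)=s(\lfloor(t+o)/p\rfloor+\e).
\]
The pair $(W,\tau)$ is stationary. The map $\tau$ is valid with steps
$pa_1,pa_2$, and $\E f(\tau(0))=\xi$. In the direction $\e$, the function $W$
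is a concatenation of frames $1^r0^{p-r}$ with $1\le r\le q<p$. The word
$(W(t+i\e))_{0\le i<2p}$ begins with a nonempty suffix of one frame and
contains all of the next frame. Therefore its first maximal run of ones that is
preceded by a zero has length $\tau(t)$.

\emph{Step 3: Splitting the bits.} For the block $\beta=r\e_k$, put
$b_\beta=rpa_k/2\in\Z^m$. By Step 1, the $10p$ points $b_\beta+i\e$ with
$0\le i<2p$ are distinct. Choose an integer $h$ larger than all their mutual
distances, so that they lie in distinct cosets of $\Z h\e$. On each coset, the
recurrence
\[
V(t)\oplus V(t+h\e)\oplus V(t+2h\e)=W(t)
\]
has four binary solutions. Given $(W,\tau)$, choose one of them uniformly,
independently for different cosets. Then $(V,W,\tau)$ is stationary. For a tap
$u=(\beta,i,j)$, put
\[
d_u=b_\beta+(i+jh)\e,\qquad X_u(t)=V(t+d_u).
\]
For the outputs, put $(X_1(t),\dots,X_n(t))=f(\tau(t))$. By Step 2,
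$\pi_\beta(X(t))=\tau(t+b_\beta)$. Hence $X(t)$ is always legal.

Fix $t$ and condition on $(W,\tau)$. The triples $(X_{(\beta,i,j)}(t))_j$ for
different $(\beta,i)$ are independent. Each is uniform on the four triples of a
prescribed parity, so any two of its entries are independent uniform bits.
Consequently any two taps are independent and uniform. Moreover, any $N$ taps
include at least $2N/3$ that are mutually independent and uniform.

\emph{Step 4: Choosing the witnesses.} Fix an illegal $\sigma$. We claim that
every $J\subset K$ satisfies
\begin{equation}\label{eq:hall}
\Pr[X_u(0)\ne\sigma(u)\text{ for some }u\in J]\ge|J|/\kappa.
\end{equation}
This is trivial for $J=\emptyset$, and it holds for $J=K$ because $X(0)$ is
legal. It holds for $0<|J|\le\kappa/4$, because each $X_u(0)$ takes each value
with probability at least $\frac14$. If $\kappa/4<|J|<\kappa$, then $J$
contains more than $30p/4-n>6p$ taps. By Step 3, the event in \eqref{eq:hall}
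then fails with probability at most $2^{-4p}\le1/(31p)\le1/\kappa$, where we
used $p\ge2$. This proves the claim.

By the max-flow min-cut theorem, \eqref{eq:hall} gives a coupling of $X(0)$
with a uniform index $\nu\in K$ such that $X_\nu(0)\ne\sigma(\nu)$. Sample
$\nu_\sigma(t)$ from the conditional law of $\nu$, evaluated at $X(t)$,
independently for all $t$ and $\sigma$.

\emph{Step 5: The schedule.} The hub is always active. At time $t$, activate
$x_u^\gamma$ if $X_u(t)=\gamma$, activate $y_{u,v}^A$ if
$(X_u(t),X_v(t))\in A$, and activate $z_{\sigma,u}$ if $\nu_\sigma(t)=u$.
Activate $z'_{\sigma,u}$ if neither $z_{\sigma,u}$ nor $x_u^{\sigma(u)}$ is
active. This array is stationary, and Steps 3 and 4 show that its mean is
$R_\xi$.

Exactly one link of each group is active at each time. So the hub has no
collision with the delays $d(c,l)=0$. Give the wire $(x_u^1,x_{u_0}^0)$ the
delay $d_u$. It causes no collision because $X_u(t)=X_{u_0}(t+d_u)$. Give the
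wires on pair links for the index $k$ the delay $pa_k/2$. They cause no
collision because $X_{u^{(k)}}(t)=X_u(t+pa_k/2)$ for all $u\in K_k$.
\end{IEEEproof}

\section{Undecidability and Universality}
\label{sec:main}

\subsection{Choosing the Delays}

Gurevich and Koryakov~\cite{GK}, strengthening Berger's theorem~\cite{Berger},
proved the following. No algorithm halts on all unlabeled tile systems, accepts
those with a doubly periodic tiling, and rejects those with no tiling. A
shearing step converts doubly periodic tilings to helical ones.

\begin{lemma}\label{lem:shear}
From an unlabeled tile system $\mc T$ one can compute an unlabeled tile system
$\mc T'$ with two properties. If $\mc T$ has a doubly periodic tiling, then
$\mc T'$ is helical. If $\mc T$ has no tiling, then $\mc T'$ has none.
\end{lemma}
\begin{IEEEproof}
Add a new tile $[i,j]$ for each pair of old tiles. For all old tiles $i,j,k$,
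add $([i,j],[j,k])$ to $\mc A_1$ and $(j,[i,j])$ to $\mc A_2$. Also add
$([i,j],k)$ to $\mc A_2$ whenever $(i,k)\in\mc A_2$.

In a tiling by $\mc T'$, each row is entirely old or entirely new, and a new
row lies between two old rows. If the row below it is $(s_i)$, the new row is
$([s_{i-1},s_i])$. The row $(s'_i)$ above it is then subject to
$(s_{i-1},s_i')\in\mc A_2$. So a new row shifts the tiling above it by one
column. Deleting the new rows and undoing the shifts gives a tiling by $\mc T$.

Conversely, a doubly periodic tiling by $\mc T$ has periods $(N,0)$ and $(0,N)$
for some $N$. Insert a new row, with the corresponding shift, after every $N$
rows. The resulting tiling $s'$ has periods $(N,0)$ and $(1,N+1)$. Thus
$s'(i,j)=s'(0,j-(N+1)i)$, and $j\mapsto s'(0,j)$ is a valid periodic map with
steps $-(N+1)$ and $1$.
\end{IEEEproof}

\begin{theorem}\label{thm:undec}
Fix either version of hub networks. No algorithm, given a hub network and a
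rational vector $R$, always halts, accepts when $R\in\cR^\cup$, and rejects
when $R\notin\cR^*$. In particular, membership in $\cR^\cup$ and membership in
$\cR^*$ are both undecidable.
\end{theorem}
\begin{IEEEproof}
Given $\mc T$, form $\mc H(\mc T')$ and its target $R_0$. By
Lemma~\ref{lem:shear} and Theorem~\ref{thm:sim}, $R_0\in\cR^\cup$ if $\mc T$
has a doubly periodic tiling, and $R_0\notin\cR^*$ if $\mc T$ has no tiling.
Such an algorithm would therefore contradict~\cite{GK}.
\end{IEEEproof}

It follows that, for rational $R\in\cR^\cup$, no computable function of
$(\mc H,R)$ bounds the least character of a matrix $D$ with $R\in\cR^D$.
Otherwise we could decide membership by applying Theorem~\ref{thm:yml} to
finitely many matrices.

\begin{example}[The union need not be closed]\label{ex:four}
Take the four tiles $(\Z/2\Z)^2$, with $\mc A_k=\{(v,v+\e_k)\}$. Reduction
modulo $2$ is a tiling. Suppose that there is a valid map on $\Z$. Its steps
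$a_1,a_2$ are nonzero; let $g$ be their greatest common divisor. A shift by
$a_1a_2/g$ adds both $(a_2/g)\e_1$ and $(a_1/g)\e_2$ to the tile. So the
coprime integers $a_1/g$ and $a_2/g$ are both even, which is impossible. Hence
this system is not helical, and $R_0\in\cR^*\setminus\cR^\cup$.
\end{example}

The same phenomena occur for the sum rate, if more than one receiver is allowed
to be non-binary.

\begin{corollary}
Consider the hypergraphs in which every member of every collision set has at
most two links. It is undecidable whether
$\sup_D\max_{R\in\cR^D}\sum_lR(l)$ is at least a given integer. For some such
hypergraph, no $D$ attains the supremum.
\end{corollary}
\begin{IEEEproof}
Take the pairwise version of $\mc H(\mc T)$, with $\mc T$ unlabeled. Every
$R\in\cR^*$ satisfies $R(c)\le1$, satisfies $R(l)+R(l')\le1$ on each wire, and
satisfies $(|G|-1)R(c)+\sum_{l\in G}R(l)\le|G|$ for each group $G$. Adding
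these gives an inequality $\sum_lN_lR(l)\le N$ with positive integer
coefficients, in which equality holds exactly when $R$ is tight. By
Theorem~\ref{thm:sim} and the compactness of $\cR^*$, the supremum of the left
side over $\cR^\cup$ is $N$ if and only if $\mc T$ has a tiling. For
Example~\ref{ex:four} the supremum is $N$ and is not attained.

Now replace each link $l$ by $N_l$ copies. The collision set of a copy of $l$
consists of all sets obtained from some $\theta\in\mc I(l)$ by selecting one
copy of each member. Giving the copies identical schedules and delays turns the
weighted sum into the sum rate. Conversely, take any delays and stationary
schedule of the new hypergraph, and keep one copy of largest rate for each
link. This gives a stationary schedule of $\mc H(\mc T)$, for some delays,
whose weighted sum is at least the original sum rate. So the two suprema are
equal, and one is attained if and only if the other is.
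\end{IEEEproof}

\subsection{Shape of the Delay-Optimal Rate Region}

Call $C\subset\mathbb R^n$ \emph{effective} if it is bounded and is the
intersection of a computable sequence of closed half-spaces with rational
coefficients. A \emph{rational section} of $\cR^*$ is a set
$\{\xi\in\mathbb R^n:\Lambda(\xi)\in\cR^*\}$, where $\Lambda$ is an injective
affine map with rational coefficients.

\begin{theorem}\label{thm:univ}
For every collision hypergraph, every rational section of $\cR^*$ is effective.
Conversely, every effective set is a rational section of $\cR^*$ for some hub
network, which can be taken in either version.
\end{theorem}

\begin{remark}
The realization of an effective set by tile frequencies is due in substance
to~\cite{CGHU}. We include the short derivation of the form needed here.
\end{remark}

\begin{IEEEproof}
By \eqref{eq:generic} and the closedness of $\cR^*$,
\[
\cR^*=\bigcap_{M\ge2\Delta}\Bigl(1-\frac{2\Delta}{M+1}\Bigr)^{-1}\cR^{D_M}.
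\]
By Theorem~\ref{thm:yml}, the sets on the right are rational polytopes that can
be computed from $M$. This proves the first claim.

For the converse we use the following theorem~\cite{DRS,AS}. Let $\mc Y$ be the
set of sequences in $(\{0,1\}^n)^{\Z}$ that avoid a computably enumerable list
of words. Then there is a tile system such that the labelings $f\circ s$ of its
tilings are exactly the arrays $(i,j)\mapsto y(i)$ with $y\in\mc Y$.

Let $C$ be effective. After an invertible rational affine change of
coordinates, $C\subset[\frac14,\frac34]^n$. Write
$C=\{\xi:\langle v_k,\xi\rangle\le\gamma_k\text{ for all }k\}$, where the
sequence $(v_k,\gamma_k)$ is rational and computable. Forbid each word
$y(1)\cdots y(N)$ for which some $k$ satisfies
\[
\Bigl\langle v_k,\sum_{i=1}^Ny(i)\Bigr\rangle>N\gamma_k+\|v_k\|_1.
\]
Let $\mc T$ be the resulting tile system. Taking expectations in a stationary
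tiling and letting $N\to\infty$ shows that $\mc F(\mc T)\subset C$.

For $\xi\in C$, put $y(i)=\lfloor(i+1)\xi\rfloor-\lfloor i\xi\rfloor$. The sum
of any $N$ consecutive terms differs from $N\xi$ by less than $1$ in each
coordinate, so $y\in\mc Y$. Take a tiling labeled by $y$, average its
translates over growing squares, and pass to a weak limit. The mean label of
the limit is $\xi$. Hence $\mc F(\mc T)=C$. By Theorem~\ref{thm:sim},
$R_\xi\in\cR^*$ if and only if $\xi\in C$.
\end{IEEEproof}

For example, $\cR^*$ can have a circular disk as a section, although it is a
limit of the polytopes $\cR^{D_M}$.

\begin{corollary}
In either version, there is a fixed hub network for which $\cR^*$ is not
semialgebraic and membership of rational vectors in $\cR^*$ is undecidable.
\end{corollary}
\begin{IEEEproof}
Let $\mc K$ be a computably enumerable, undecidable set of positive integers,
and put $r_i=2/(2i-1)$. Let $C$ consist of the $\xi\in[0,1]^2$ with
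\[
\xi_2-(r_i+r_{i+1})\xi_1+r_ir_{i+1}\ge0\quad\text{for all } i\in\mc K.
\]
This set is effective. For $t\in[0,1]$, the point $(t,t^2)$ lies outside $C$
exactly when $r_{i+1}<t<r_i$ for some $i\in\mc K$. So $C$ meets the parabola in
infinitely many components and is not semialgebraic. Also,
$(1/i,1/i^2)\in C$ if and only if $i\notin\mc K$. Now apply
Theorem~\ref{thm:univ}.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:con}

For fixed delays, scheduling graphs treat binary and general collisions alike.
When the delays are chosen, binary collisions give an explicit polytope, while
one non-binary receiver can simulate any tile system. Several questions remain
open.
\begin{enumerate}
\item Few interferers: The hub has a very large number of interferers. Is
membership in $\cR^\cup$ decidable when $\Delta$ is a small constant, such as
$3$?
\item Uniform thresholds: The physical construction in the Appendix uses
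link-dependent coding rates. Does the undecidability persist when all links
have the same SINR threshold?
\item Approximation: Theorem~\ref{thm:generic} achieves a $1-\epsilon$ fraction
of $\cR^*$ with character $O(\Delta/\epsilon)^{|E|}$. What is the complexity of
approximating the best sum rate?
\end{enumerate}

\appendix[Physical Network Model]

We specialize the physical model of~\cite[Appendix]{YML} to path loss in the
plane. Each link has its own transmitter and receiver, and all nodes occupy
distinct points. Let $\delta(l',l)$ be the distance from the transmitter of
$l'$ to the receiver of $l$. All transmitters have unit power, and the
path-loss exponent $\alpha$ is a fixed positive integer. Each link has an
interference threshold $\eta_l>0$. For $\theta\subset\mc L\setminus\{l\}$,
\[
\theta\in\mc I(l)\iff\sum_{l'\in\theta}\delta(l',l)^{-\alpha}\ge\eta_l.
\]
With noise power $P_0$, this is the rule that a collision occurs when the SINR
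is at most $\delta(l,l)^{-\alpha}/(\eta_l+P_0)$.

Signals travel at unit speed. As in~\cite{GTY}, delays are rounded to the
nearest number of timeslots. For the timeslot length $\lambda>0$ this gives
\[
D^{\lambda}(l,l')=\lfloor\delta(l,l)/\lambda+\tfrac12\rfloor
-\lfloor\delta(l',l)/\lambda+\tfrac12\rfloor.
\]
The thresholds, and hence the hypergraph, are held fixed as $\lambda$ varies.
Call the placement \emph{generic} if the $|\mc L|^2$ distances $\delta(l',l)$
are linearly independent over $\mathbb Q$.

\begin{proposition}\label{prop:slot}
For a generic placement, $\bigcup_{\lambda>0}\cR^{D^\lambda}=\cR^\cup$, and
$\cR^{D^\lambda}\to\cR^*$ in the Hausdorff distance as $\lambda\to0$.
\end{proposition}
\begin{IEEEproof}
Fix $D$, and let $N$ be a common period of the schedules in
Theorem~\ref{thm:yml}. By Kronecker's theorem, the vectors
$(\delta(l',l)/\lambda)_{l',l}$ with $\lambda>0$ are dense modulo $N$. So for
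some $\lambda$, the direct delays round to $0$ modulo $N$, and the relevant
cross delays round to $-D(l,l')$ modulo $N$. Then $D^\lambda\equiv D\pmod N$.
The same schedules remain collision-free, so $\cR^D\subset\cR^{D^\lambda}$.

For a fixed nonzero $z\in\Z^E$,
\[
\langle z,D^\lambda\rangle=\lambda^{-1}\sum_{(l,l')\in E}z(l,l')
\bigl(\delta(l,l)-\delta(l',l)\bigr)+O(1),
\]
and the sum is nonzero by genericity. Hence, for each $M$, the matrix
$D^\lambda$ is $M$-generic for all small $\lambda$. Now use
\eqref{eq:generic}.
\end{IEEEproof}

\begin{theorem}\label{thm:phy}
Fix a positive integer $\alpha$. In the above model, given a generic planar
placement with rational coordinates, rational thresholds $\eta_l$ and a
rational vector $R$, it is undecidable whether $R\in\cR^{D^\lambda}$ for some
$\lambda>0$.
\end{theorem}
\begin{IEEEproof}
The sets $\cR^\cup$ and $\cR^*$ depend only on the minimal members of the
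collision sets. By Theorem~\ref{thm:undec} and Proposition~\ref{prop:slot}, it
suffices to compute a rational generic placement and rational thresholds that
give the same minimal members as a given additive hub network.

Put the receiver of the hub at the origin. Put the transmitters at distinct
other points, with that of $l\in\mc L_0$ at distance $w(l)^{-1/\alpha}$ from
the origin. Let $\eta_c=\Theta+\frac12$. For a wire $(l,l')$, put the receiver
of $l$ so close to the transmitter of $l'$ that the power received from $l'$
exceeds the total from all other transmitters. Choose a rational $\eta_l$
strictly between these two values. For a link of $\mc L_0$ that starts no wire,
put its receiver at any unused point, and choose a rational $\eta_l$ above the
total received power. These choices give the required minimal members. All the
inequalities are strict, so the same holds on an open set of placements.

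The squared distances $\delta(l',l)^2$ are pairwise nonproportional irreducible
polynomials over $\mathbb Q$ in the coordinates. Hence $Z^2-PP'$ is irreducible
for any two distinct ones $P,P'$. We use Hilbert's irreducibility theorem in
the following form: the rational specializations that keep finitely many given
polynomials irreducible are dense in the real topology~\cite[Ch.~9]{Lang}. So
our open set contains a rational placement for which no product $PP'$ is a
rational square. Its distances are nonzero rational multiples of the square
roots of distinct squarefree integers. They are therefore linearly independent
over $\mathbb Q$~\cite{Bes}.

The condition on products and the condition on minimal members can both be
checked by exact arithmetic with real algebraic numbers. Thus enumerating
rational placements and thresholds finds a suitable instance in finite time.
\end{IEEEproof}

\end{document}
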